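\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\prob}[2]{\mathrm{Prob}(#1\ |\ #2)}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\eps}{\varepsilon}

\usepackage[most]{tcolorbox}
\newtcolorbox{reduction}{title={Reduction},colback=cyan!5!white}

\newtheorem{defi}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}[coro]{Lemma}
\newtheorem{theo}[coro]{Theorem}
\newenvironment{proof}{\par\noindent\textit{Proof.}}{\hspace{\stretch{1}}QED\par\medskip}

\begin{document}
\title{The Exact Limit of Stable Persuasion with Random Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In the persuasion problem of Wojtowicz \cite{woj},
a sender chooses which true facts to disclose
so that the posterior probability of a goal reaches a threshold $\tau$.
Grastien \cite{gra} showed that the problem is in \textsc{p} for $\tau=1$ and \textsc{np-hard} in general.
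The hard instances encode \textsc{Exact Cover} with finely tuned probabilities.
This leaves open whether persuasion is hard when nobody has designed the facts, and from which threshold on.

We keep the four types of worlds of Grastien's reduction and draw the facts at random.
There are $N$ ordinary worlds and about $e^{\beta k}N$ facts,
each of which rules out $k$ worlds on average, where $k$ is a large constant.
We call a sender \emph{stable} if redrawing one random fact changes $o(N)$ of its choices on average.
Local algorithms are stable, and so are normalised polynomials of degree $o(N)$ with randomised rounding.
We determine exactly how far such senders can go.
There is a number $\tau^\star$, given by a differential equation, such that the following holds
for every $\tau\ne\tau^\star$ and all large $k$ (Theorem~\ref{theo:main}).
If $\tau<\tau^\star$, a stable greedy sender succeeds with probability tending to $1$.
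If $\tau>\tau^\star$, every stable sender succeeds with probability tending to $0$.
Solutions can exist far above $\tau^\star$:
for every $\eps>0$ there are parameters for which some message yields posterior at least $1-\eps$
while stable senders stay below $\eps$ (Theorem~\ref{theo:gap}).
These results use no complexity assumption.
They do not cover polynomial-time senders that are unstable.

We know of no earlier average-case lower bound for this problem.
The closest work is on the overlap gap method of Gamarnik and Sudan \cite{gs}.
It gives sharp thresholds for independent sets against local algorithms \cite{rv}
and low-degree polynomials \cite{wein}, also in bipartite graphs \cite{pw}.
Thresholds that accumulate along a trajectory, as ours does,
have been obtained with its branching version,
for Lipschitz algorithms \cite{hs22} and for online algorithms \cite{dgh,bgg}.
We need neither restriction.
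We show that a sender who beats the greedy trajectory can trim its message, stably,
until almost every remaining fact is better than any fresh fact is likely to be,
and that no stable sender finds such messages.
The chains used in the second step are adapted from Wein \cite{wein},
and the treatment of small success probabilities follows Huang and Sellke \cite{hs25}.
Post-processing an output into a rigid local optimum is an idea
that Sellke \cite{sel} used for spherical spin glasses.

\section{Notation and Random Instances}

We follow the notation of \cite{gra}.
A \emph{persuasion problem instance} (PPI) consists of a finite set $\Omega$ of worlds,
a prior $\pi$, facts $F_1,\dots,F_m\subseteq\Omega$ that all contain the real world,
a goal $E\subseteq\Omega$, and a threshold $\tau$.
A fact \emph{rejects} the worlds outside it.
An \emph{observation} is a set $R$ of facts, which we identify with their indices.
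The worlds of $\bigcap R$ \emph{survive} $R$.
The observation is a \emph{solution} if
$\prob{E}{R}=\pi(E\cap\bigcap R)/\pi(\bigcap R)\ge\tau$.

Fix numbers $0<\beta<\theta<1$ with $\theta$ rational, weights $w,x,z>0$, and an integer $k$.
Write $B=1-\theta$.
For each $N$ such that $\theta N$ is an integer, the \emph{random PPI} is defined as follows.
\begin{itemize}
\item $\Omega=\{W_0,X_0\}\cup Y\cup Z$ with $|Y|=\theta N$ and $|Z|=BN$.
  The goal is $E=\{W_0\}\cup Y$.
\item The prior is proportional to $wN$ on $W_0$, to $xN$ on $X_0$,
  to $1$ on each $Y$-world, and to $z$ on each $Z$-world.
\item There are $m=\lceil e^{\beta k}N\rceil$ facts.
  All contain $W_0$ and $X_0$, either of which may be the real world.
  Each fact rejects each world of $Y\cup Z$ independently with probability $q=k/N$.
\end{itemize}
The \emph{state} of $R$ is $(a(R),b(R))$, where $a(R)N$ and $b(R)N$ count the surviving $Y$-worlds and $Z$-worlds.
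Thus
\[
  \prob{E}{R}=\post(a(R),b(R)),\qquad\text{where}\quad \post(a,b)=\frac{w+a}{w+x+a+zb}.
\]
We write $G$ for the list of facts,
and view it as the bipartite graph that joins each index to the worlds its fact rejects.

\begin{defi}
  A \emph{sender} is, for each $N$, an arbitrary map $A$ from $G$ and an independent random seed to an observation.
  Let $G'$ be obtained from $G$ by redrawing the fact at a uniformly random index.
  The \emph{sensitivity} of $A$ is $\Ex|A(G)\triangle A(G')|$, with the same seed in both runs.
  The sender is \emph{stable} if its sensitivity is $o(N)$.
\end{defi}

This is a variant of the average sensitivity of Varma and Yoshida \cite{vy}.
Every sender has sensitivity at most $m=O(N)$, so stability excludes only the largest possible order.

The symbols $O(\cdot)$ and $o(\cdot)$ and the phrase \emph{with high probability} (w.h.p.)
refer to $N\to\infty$ with $k$ fixed.
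We write $o_k(1)$ for a quantity that, for large $N$, is bounded by a function of $k$ tending to $0$.
For any constant $c>0$,
\begin{equation}\label{eq:count}
  \binom{M}{\ell}\le\Big(\frac{eM}{\ell}\Big)^{\ell}\le e^{(\beta+o_k(1))k\ell}
  \qquad\text{if } M\le k^2m \text{ and } \ell\ge cN/k.
\end{equation}
We also use McDiarmid's inequality \cite{mcd}:
if changing the $i$th of some independent variables changes a function by at most $c_i$,
then the function deviates from its mean by $s$ or more with probability at most $2\exp(-2s^2/\sum c_i^2)$.

\begin{lemma}\label{lem:examples}
  The following senders are stable.
  \begin{enumerate}
  \item Those whose decision on each fact depends only on the seed
    and on the neighbourhood of radius $o(\log N)$ of that fact in $G$.
  \item Those that disclose fact $i$ iff $f_i(G)\ge\xi_i$,
    where the $\xi_i$ are independent and uniform in $[0,1]$,
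    each $f_i$ is a polynomial of degree at most $d=o(N)$ in the edge indicators,
    and $\Ex\|f\|_2^2=O(N)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The ball of radius $r$ around the redrawn index in $G\cup G'$ has expected size $e^{O(r)}$,
  which proves the first claim.
  For the second, each term in the orthogonal expansion of $f$ involves at most $d$ facts.
  Hence $\Ex\|f(G)-f(G')\|_2^2\le(2d/m)\,\Ex\|f\|_2^2=O(d)$.
  The sensitivity is at most $\Ex\|f(G)-f(G')\|_1=O(\sqrt{md})=o(N)$.
\end{proof}

\section{Greedy Persuasion}

The sender wants to reject $Z$-worlds, and pays for them in $Y$-worlds.
In state $(a,b)$, a fresh fact rejects approximately Poisson numbers of surviving $Y$- and $Z$-worlds,
with means $ak$ and $bk$.
The Chernoff exponent for paying at most $p$ per $Z$-world is $kJ(a,b,p)$, where
\[
  J(a,b,p)=\max_{t\ge0}\psi(a,b,p,t),\qquad
  \psi(a,b,p,t)=a(1-e^{-t})-b(e^{pt}-1).
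\]
For $a,b,p>0$ the maximum is attained at $t=\max\{0,\ln(a/(pb))/(1+p)\}$.
The function $J$ is continuous, is less than $a$, tends to $a$ as $p\to0$, and vanishes for $p\ge a/b$.
Where it is positive, it increases strictly with $a$ and decreases strictly with $p$.

Define the \emph{price} $\sigma(a,b)$ as the unique $p$ with $J(a,b,p)=\beta$ if $a>\beta$, and as $0$ otherwise.
Then
\begin{equation}\label{eq:price}
  J(a,b,p)>\beta\ \text{ for } 0<p<\sigma(a,b),
  \qquad
  J(a,b,p)<\beta\ \text{ for } p>\sigma(a,b).
\end{equation}
It follows that $\sigma$ is continuous for $a,b>0$.
It is nondecreasing in $a$, and strictly increasing for $a\ge\beta$.

\begin{defi}
  The \emph{frontier} is the solution $\gamma$ of
  \[
    \gamma'(b)=\sigma(\gamma(b),b)\quad(0<b\le B),\qquad \gamma(B)=\theta,
  \]
  extended continuously to $b=0$.
  The \emph{critical threshold} is $\tau^\star=\max_{0\le b\le B}\post(\gamma(b),b)$.
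\end{defi}

A local solution exists by Peano's theorem.
It is nondecreasing, and it stays in $[\beta,\theta]$ because $\sigma$ vanishes for $a\le\beta$.
So it extends to $[0,B]$.
It is unique: since $\sigma$ is nondecreasing in $a$, two solutions cannot move apart as $b$ decreases.

\begin{lemma}\label{lem:greedy}
  Let $b^*\in[0,B]$ and $\eps>0$.
  For all large $k$, there is a stable sender, running in time linear in the size of the graph $G$,
  whose output satisfies $a(R)\ge\gamma(b^*)-2\eps$ and $b(R)\le b^*+2\eps$ w.h.p.
\end{lemma}

\begin{proof}
  We may assume $\eps<\min\{\beta/2,B\}$. Put $\eta=\eps/4$.
  For $(a,b)$ in the rectangle $[\beta/2,\theta]\times[\eps/2,B]$,
  let $p=\sigma(a,b)+\eta$, let $t$ attain $J(a,b,p)$, and set $u=ae^{-t}$ and $v=be^{pt}$.
  Then $v\ge b$ and $u\le pv$, and $u=pv$ if $t>0$.
  Consequently
  \[
    u\ln(u/a)-u+a+v\ln(v/b)-v+b=J(a,b,p)\le\beta-2c,
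  \]
  where $c>0$ is uniform on the rectangle by \eqref{eq:price} and compactness.
  Round $u$ down and $v$ up to multiples of $1/k$. Both remain bounded independently of $k$.
  Let $\rho$ be the probability that independent Poisson variables of means $ak$ and $bk$ equal $uk$ and $vk$.
  By Stirling's formula, $\rho\ge e^{-(\beta-c)k}$ for large $k$.

  We first define a deterministic schedule.
  Start from $(a_0,b_0)=(\theta,B)$, write $u_i,v_i,\rho_i$ for the values at $(a_i,b_i)$, and set
  \[
    a_{i+1}=a_ie^{-\alpha u_i/a_i},\qquad b_{i+1}=b_ie^{-\alpha v_i/b_i}.
  \]
  Stop as soon as $b_i\le b^*+\eps$.
  As $v_i\ge b_i$, there are at most $1+\alpha^{-1}\ln(1/\eps)$ stages.
  Choose $\alpha>0$, independently of $k$, so small that in each stage
  $a$, $b$ and $\gamma'(b)$ vary by at most $\eta$, and
  \[
    a_i-a_{i+1}\le(\sigma(a_i,b_i)+2\eta)(b_i-b_{i+1}).
  \]
  We claim that $a_i\ge\gamma(b_i)-\eta-3\eta(B-b_i)$, which also keeps the schedule in the rectangle.
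  If $a_i\ge\gamma(b_i)$, then $a_{i+1}\ge\gamma(b_{i+1})-\eta$.
  Otherwise $\sigma(a_i,b_i)\le\gamma'(b_i)$, so
  $a_i-a_{i+1}\le\gamma(b_i)-\gamma(b_{i+1})+3\eta(b_i-b_{i+1})$.
  The claim follows by induction.
  The schedule therefore ends with $b^*\le b_i\le b^*+\eps$ and $a_i\ge\gamma(b^*)-\eps$.

  In stage $i$, the sender reads $\lfloor\alpha N/(k\rho_i)\rfloor$ new facts.
  It discloses those that reject exactly $u_ik$ $Y$-worlds and $v_ik$ $Z$-worlds
  among the survivors of the earlier stages.
  For large $k$ it reads fewer than $m$ facts in total.
  Suppose that the state before stage $i$ converges in probability to $(a_i,b_i)$.
  Then w.h.p.\ $\alpha N/k+o(N)$ facts are disclosed in this stage,
  and they reject independent uniform subsets of the survivors, of the prescribed sizes.
  A surviving $Y$-world is missed by all of them with probability tending to $e^{-\alpha u_i/a_i}$,
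  and likewise for $Z$.
  By McDiarmid's inequality, the next state converges in probability to $(a_{i+1},b_{i+1})$.

  Each decision depends on a neighbourhood of bounded radius,
  so the sender is stable by Lemma~\ref{lem:examples}.
\end{proof}

\section{Hardness of Stable Persuasion}

We now fix $\eps>0$ and show that no stable sender exceeds the frontier by $\eps$.
We first identify a search problem that stable senders cannot solve.
We then reduce it to the problem of exceeding the frontier.

\subsection{Frozen Observations}

We need a curve slightly above the frontier whose slope is strictly below the price.

\begin{lemma}\label{lem:barrier}
  There are constants $\eta,T>0$ and a continuous function $p:[0,B]\to(0,\infty)$
  such that $\Gamma(b)=\theta+\eps/2-\int_b^Bp$ has the following properties for all $b\in[0,B]$:
  \begin{enumerate}
  \item $\gamma(b)+\eps/4\le\Gamma(b)\le\gamma(b)+3\eps/4$;
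  \item $\psi(\Gamma(b),b,p(b),t)\ge\beta+3\eta$ for some $t\in[0,T]$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  As $\gamma'$ is nonnegative and integrable, some $b_0\in(0,B)$ satisfies
  $\gamma(b_0)-\gamma(0)\le\eps/8$ and $b_0\gamma'(b_0)\le\eps/8$.
  On $[b_0,B]$, the function $\sigma(\gamma(b)+\eps/8,b)-\gamma'(b)$ is continuous and positive,
  so it exceeds some $\nu\in(0,\eps/8)$.
  Put $\hat b=\max\{b,b_0\}$ and $p(b)=\gamma'(\hat b)+\nu$.
  Then $\Gamma(b)-\gamma(b)-\eps/2=\int_b^B(\gamma'-p)$ lies in $[-\eps/4,\eps/8]$,
  which gives the first property.

  By \eqref{eq:price}, $J(\gamma(\hat b)+\eps/8,\hat b,p(b))>\beta$.
  This value and the $t$ that attains it are continuous in $b\in[0,B]$.
  Hence, for suitable $\eta$ and $T$, the value is at least $\beta+3\eta$ and $t\le T$.
  The second property follows from $\Gamma(b)\ge\gamma(\hat b)+\eps/8$ and $b\le\hat b$.
\end{proof}

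Let $\bar p=\max p$ and $L=2/\eps$.
Choose $\kappa\in(0,1)$, then $\delta\in(0,1/3)$, then a positive integer $K$, so that
\begin{gather}
  \kappa e^{\bar pT}\le\eta,\qquad \kappa\bar p<\eps/2,\label{eq:kappa}\\
  e^{6\delta}(3e\delta/\kappa)^\kappa<1,\qquad (1-3\delta)(\beta+2\eta)\ge\beta+\eta,\label{eq:delta}\\
  \big(1-L/(K\delta)\big)(\beta+\eta)\ge\beta+\eta/2.\label{eq:K}
\end{gather}
These constants depend only on $\theta$, $\beta$ and $\eps$.
In the rest of this section, $k$ is large in terms of them.

Let $C$ be an observation and $i\in C$.
A world is \emph{private} to $i$ if $i$ is the only member of $C$ that rejects it.
Let $u_i(C)$ and $v_i(C)$ count the private $Y$-worlds and $Z$-worlds of $i$.
The \emph{potential} of $C$ and the \emph{gain} of $i$ are
\[
  \Phi(C)=a(C)-\Gamma(b(C)),\qquad g_i(C)=u_i(C)-p(b(C))\,v_i(C).
\]
To first order, withdrawing $i$ raises the potential by $g_i(C)/N$.

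\begin{defi}
  An observation $C$ is \emph{frozen} if $|C|\le LN/k$, $\Phi(C)\ge0$,
  and at most $\delta^2N/k$ of its members have gain greater than $1$.

  A \emph{chain} is a sequence $C_0,\dots,C_K$ of frozen observations such that, for $1\le j\le K$,
  the set $D_j=C_j\setminus(C_0\cup\dots\cup C_{j-1})$ has size between $\delta N/k$ and $2\delta N/k$.
\end{defi}

Whether $C$ is frozen depends only on the facts in $C$.
The definition therefore applies to any pool of facts over $\Omega$.

\begin{lemma}\label{lem:chain}
  Draw a pool of $M$ independent random facts, where $m\le M\le k^2m$.
  Except with probability exponentially small in $N$,
  every frozen observation in the pool has more than $3\delta N/k$ members, and the pool contains no chain.
\end{lemma}

\begin{proof}
  Call the pool \emph{regular} if no set of at most $3\delta N/k$ facts rejects more than $\kappa N$ worlds.
  By \eqref{eq:count}, there are at most $e^{6\delta N}$ sets of $\lfloor3\delta N/k\rfloor$ facts.
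  Each rejects a binomial number of worlds with mean at most $3\delta N$,
  which exceeds $\kappa N$ with probability at most $(3e\delta/\kappa)^{\kappa N}$.
  By \eqref{eq:delta}, the pool is regular except with exponentially small probability.

  If $C$ is frozen, then $\Gamma(b(C))\le a(C)\le\theta$.
  Hence $B-b(C)\ge\eps/(2\bar p)>\kappa$.
  In a regular pool this implies $|C|>3\delta N/k$.

  Now fix index sets $C_0,\dots,C_K$ with the sizes required of a chain.
  For $j\ge1$, let $\mathcal A_j$ be the event that $C_j$ is frozen and $D_j$ rejects at most $\kappa N$ worlds.
  Condition on the facts of $C_0\cup\dots\cup C_{j-1}$.
  This determines the earlier events and the state $(a',b')$ of $C_j\setminus D_j$,
  and leaves the law of the facts of $D_j$ unchanged.
  If $\mathcal A_j$ holds, then $b=b(C_j)$ satisfies
  \begin{equation}\label{eq:ab}
    a'\ge\Gamma(b),\qquad b'\le b+\kappa,
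  \end{equation}
  and some $D\subseteq D_j$ with $|D|\ge(1-\delta)|D_j|$ satisfies
  \begin{equation}\label{eq:sum}
    \sum_{i\in D}\big(u_i(C_j)-p(b)\,v_i(C_j)\big)\le|D|.
  \end{equation}

  Fix a value $b$ that satisfies \eqref{eq:ab} and a set $D$ of this size.
  Take $t$ from Lemma~\ref{lem:barrier}.
  By \eqref{eq:ab} and \eqref{eq:kappa}, $\psi(a',b',p(b),t)\ge\beta+2\eta$.
  Each world of $Y\cup Z$ that survives $C_j\setminus D_j$
  is private to a member of $D$, independently, with probability
  \[
    r=|D|\,q\,(1-q)^{|D_j|-1}\ge(1-3\delta)\,q\,|D_j|.
  \]
  By the exponential Markov inequality and \eqref{eq:delta}, the probability of \eqref{eq:sum} is at most
  \begin{align*}
    e^{t|D|}\big(1-r(1-e^{-t})\big)^{a'N}\big(1+r(e^{p(b)t}-1)\big)^{b'N}
    &\le\exp\big(T|D_j|-rN\,\psi(a',b',p(b),t)\big)\\
    &\le\exp\big(T|D_j|-(\beta+\eta)k|D_j|\big).
  \end{align*}
  There are at most $N+1$ choices of $b$ and $2^{|D_j|}$ choices of $D$.
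  So the conditional probability of $\mathcal A_j$ is at most $(N+1)e^{-(\beta+\eta-o_k(1))k|D_j|}$.

  Let $n=|C_0\cup\dots\cup C_K|$.
  Then $n\ge K\delta N/k$ and $\sum_j|D_j|\ge n-LN/k\ge(1-L/(K\delta))n$.
  By \eqref{eq:K},
  \[
    \Pr(\mathcal A_1\cap\dots\cap\mathcal A_K)\le(N+1)^Ke^{-(\beta+\eta/2-o_k(1))kn}.
  \]
  By \eqref{eq:count}, at most $\binom Mn2^{(K+1)n}\le e^{(\beta+o_k(1))kn}$ sequences have a union of size $n$.
  Summing over $n\ge K\delta N/k$,
  the probability that the pool is regular and contains a chain is exponentially small.
\end{proof}

\begin{coro}\label{cor:frozen}
  The output of a stable sender is frozen with probability $o(1)$.
\end{coro}

\begin{proof}
  Suppose that the probability is at least $c>0$ for infinitely many $N$, and consider only these $N$.
  Let $s_N=o(N)$ be the sensitivity, and choose integers $h=h(N)\to\infty$ with $h(s_N+1)=o(N)$.
  Let $G_0$ be a random instance.
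  Obtain $G_{i+1}$ from $G_i$ by redrawing the fact at a uniformly random index, $h$ times in succession.
  This Markov chain is stationary and reversible.
  Its transition operator is positive semidefinite, being a power of an average of orthogonal projections.

  Call a step \emph{good} if the outputs at both ends are frozen and differ in at most $\delta N/(2k)$ indices.
  For a fixed seed, positive semidefiniteness implies that both outputs are frozen
  with probability at least the square of the probability that one is.
  Averaged over the seed, this is at least $c^2$.
  The expected difference of the two outputs is at most $hs_N=o(N)$.
  For large $N$, we can thus fix a seed for which a step is good with probability at least $c^2/2$.

  Let $\mathcal T$ be the transition operator restricted to good steps. It is self-adjoint.
  For even $n$, Jensen's inequality applied to its spectral decomposition gives
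  \[
    \Pr(\text{the first $n$ steps are good})
    =\tuple{1,\mathcal T^n1}\ge\tuple{1,\mathcal T1}^n\ge(c^2/2)^n.
  \]
  Take an even $S$ with $2km\le hS\le3km$, and let $n=KS$.
  Since $n=o(N)$, all $n$ steps are good with probability $e^{-o(N)}$.

  The initial and the redrawn facts form a pool of $m+hn\le k^2m$ independent facts,
  to which Lemma~\ref{lem:chain} applies.
  Moreover, a given set of $\ell=\lceil\delta N/k\rceil$ indices escapes redrawing during $S$ given consecutive steps
  with probability at most $e^{-2k\ell}$.
  By \eqref{eq:count}, except with exponentially small probability,
  every $S$ consecutive steps leave fewer than $\delta N/k$ indices untouched.
  So there is an outcome in which this holds, all steps are good, and the conclusions of Lemma~\ref{lem:chain} hold.

  In this outcome, regard the outputs as subsets of the pool, and let $C_0$ be the output at time $0$.
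  Suppose that $C_0,\dots,C_{j-1}$ have been chosen, the latest at time $i\le(j-1)S$, and let $U$ be their union.
  At time $i$, the output has no member outside $U$.
  At time $i+S$, it has more than $3\delta N/k$ members, of which fewer than $\delta N/k$ had been drawn by time $i$.
  In one step, the number of members outside $U$ grows by at most $\delta N/(2k)+h\le\delta N/k$.
  At some time in between, this number therefore lies in $[\delta N/k,2\delta N/k]$.
  Take the output at that time as $C_j$.
  This constructs a chain, a contradiction.
\end{proof}

\subsection{Reduction}

An observation above the frontier has positive potential, but it need not be frozen.
We trim it by withdrawing facts of positive gain. Two precautions are needed.
\begin{itemize}
\item Few facts are withdrawn in each round.
  The worlds that come back are then mostly private ones,
  so the gains predict the change in potential.
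\item The probability of withdrawing a fact is a continuous function of its gain.
  Otherwise a tiny change in $b(C)$ could switch many decisions at once and destroy stability.
\end{itemize}
The procedure is given in Fig.~\ref{fig:reduction}.

\begin{figure}[ht]
\begin{reduction}
Let $\mu(s)=\max\{|p(b)-p(b')| : |b-b'|\le s\}$.
Choose $\alpha\in(0,1)$ so small that $H=\lceil2L/(\alpha\delta^2)\rceil+1$ satisfies
\[
  2\bar p\alpha^2H+\mu(2\alpha)\le\eps/4.
\]
Write $[g]=\min\{1,\max\{0,g\}\}$.
Add to the seed independent variables $\xi_{r,i}$, uniform in $[0,1]$.

\medskip
Given a sender $A$, define senders $A_0,\dots,A_H$ with outputs
\begin{itemize}
\item $R_0=A(G)$, and
\item $R_{r+1}=R_r\setminus\{i\in R_r \mid \xi_{r,i}<\alpha\,[g_i(R_r)]\}$ for $0\le r<H$.
\end{itemize}
\end{reduction}
\caption{From an observation above the frontier to a frozen observation.}
\label{fig:reduction}
\end{figure}

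\subsection{Properties of the reduction}

\begin{lemma}\label{lem:stable}
  If $A$ is stable, then so are $A_0,\dots,A_H$.
\end{lemma}

\begin{proof}
  Suppose that $A_r$ is stable, and let $C$ and $C'$ be its outputs on $G$ and $G'$.
  Let $I$ consist of $C\triangle C'$ and the redrawn index.
  Let $n_i$ be the number of vertices within distance $2$ of index $i$ in $G\cup G'$.
  The moments of $n_i$ are bounded for fixed $k$, so $\Ex\sum_in_i^2=O(N)$.
  By the Cauchy--Schwarz inequality,
  \[
    \Ex\sum_{i\in I}n_i\le\big(\Ex|I|\big)^{1/2}\Big(\Ex\sum_in_i^2\Big)^{1/2}=o(N).
  \]
  This bounds the expected number of indices within distance $2$ of $I$.
  It also bounds $N\,\Ex|b(C)-b(C')|$.
  Since $p$ is uniformly continuous, $\Delta=|p(b(C))-p(b(C'))|$ satisfies $\Ex\Delta^2=o(1)$.

  An index $i\in C\cap C'$ at distance more than $2$ from $I$ has the same private worlds in both runs.
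  Its two gains differ by at most $\Delta n_i$,
  so it is withdrawn in exactly one run with conditional probability at most $\Delta n_i$.
  By Cauchy--Schwarz again, $\Ex[\Delta\sum_in_i]=o(N)$.
  Hence $A_{r+1}$ is stable.
\end{proof}

\begin{lemma}\label{lem:trim}
  W.h.p., if $a(R_0)>\gamma(b(R_0))+\eps$, then one of $R_0,\dots,R_H$ is frozen.
\end{lemma}

\begin{proof}
  We check the size, the potential, and the gains in turn.

  Let $\ell=\lceil LN/k\rceil$.
  The probability that some $\ell$ facts leave at least $(\beta+\eps)N$ worlds of $Y$ unrejected is at most
  \[
    \binom m\ell2^Ne^{-(\beta+\eps)k\ell}\le2^Ne^{-(2-o_k(1))N}=o(1).
  \]
  As $\gamma\ge\beta$, we may assume $|R_0|\le LN/k$.

  Say that a world \emph{returns} in round $r$ if it survives $R_{r+1}$ but not $R_r$.
  Given $G$ and $R_r$, the expected number of returning worlds is at most $\alpha N$.
  The expected number of returning worlds that were not private is at most $\alpha^2N$.
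  The expected number of withdrawals is $\alpha\sum_{i\in R_r}[g_i(R_r)]$.
  The variable $\xi_{r,i}$ changes each of these counts by at most $1+\deg i$,
  and w.h.p.\ $\sum_i(1+\deg i)^2\le N^{3/2}$.
  By McDiarmid's inequality, we may assume that in all $H$ rounds
  the three counts are within $o(N)$ of their conditional means.

  Let $\Delta_r=b(R_{r+1})-b(R_r)$, so that $0\le\Delta_r\le2\alpha$ and $\sum_r\Delta_r\le1$. Then
  \begin{align*}
    \Phi(R_{r+1})-\Phi(R_r)
    &\ge a(R_{r+1})-a(R_r)-p(b(R_r))\Delta_r-\mu(2\alpha)\Delta_r\\
    &\ge\frac1N\sum_{i\in R_r\setminus R_{r+1}}g_i(R_r)-2\bar p\alpha^2-\mu(2\alpha)\Delta_r.
  \end{align*}
  Withdrawn facts have positive gain.
  By the choice of $\alpha$, the potential never falls more than $\eps/4$ below its initial value.
  Lemma~\ref{lem:barrier} gives $\Phi(R_0)>\eps/4$, so $\Phi(R_r)\ge0$ for all $r\le H$.

  If $R_r$ is not frozen, more than $\delta^2N/k$ of its members must therefore have gain above $1$.
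  Round $r$ then withdraws at least $\alpha\delta^2N/(2k)$ facts.
  This cannot happen in all $H$ rounds, because $H\alpha\delta^2/2>L$.
\end{proof}

\begin{coro}\label{cor:frontier}
  For every $\eps>0$ and all $k\ge k_0(\theta,\beta,\eps)$,
  the output $R$ of any stable sender satisfies $a(R)\le\gamma(b(R))+\eps$ w.h.p.
\end{coro}

\begin{proof}
  By Lemma~\ref{lem:stable} and Corollary~\ref{cor:frozen}, w.h.p.\ none of $R_0,\dots,R_H$ is frozen.
  Apply Lemma~\ref{lem:trim}.
\end{proof}

\begin{theo}\label{theo:main}
  Fix $\theta,\beta,w,x,z$ and a threshold $\tau\ne\tau^\star$.
  For every sufficiently large constant $k$, the following holds for the random PPI as $N\to\infty$.
  \begin{enumerate}
  \item If $\tau<\tau^\star$, a stable linear-time sender finds a solution with probability $1-o(1)$.
  \item If $\tau>\tau^\star$, every stable sender finds a solution with probability $o(1)$.
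  \end{enumerate}
\end{theo}

\begin{proof}
  The function $\post$ is uniformly continuous, increasing in $a$ and decreasing in $b$.
  Take $\eps$ small in terms of $|\tau-\tau^\star|$ and the weights.
  The first claim follows from Lemma~\ref{lem:greedy} at a point $b^*$ that attains $\tau^\star$.
  The second follows from Corollary~\ref{cor:frontier}.
\end{proof}

\section{Solutions Beyond the Frontier}

It remains to show that the lower bound applies to instances that have solutions.
Let $d(s\,\|\,s')$ be the relative entropy between Bernoulli laws of means $s$ and $s'$.
The next proof finds an observation with a probability that is not too small
and then uses concentration, in the manner of Frieze \cite{fri}.

\begin{lemma}\label{lem:exist}
  Let $a\in[0,\theta]$, $b\in[0,B]$ and $\lambda>0$ satisfy
  \begin{equation}\label{eq:exist}
    \theta\,d(a/\theta\,\|\,e^{-\lambda})+B\,d(b/B\,\|\,e^{-\lambda})<\beta\lambda.
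  \end{equation}
  For every $\eps>0$ and all large $k$,
  w.h.p.\ some observation has a state within $\eps$ of $(a,b)$ in both coordinates.
\end{lemma}

\begin{proof}
  By continuity we may assume $0<a<\theta$ and $0<b<B$.
  Let $\ell=\lfloor\lambda N/k\rfloor$, and form $\ell$ disjoint groups of $n=\lfloor m/\ell\rfloor$ indices.
  For large $k$ we have $n\ge e^{\beta k}$.
  A \emph{transversal} $R$ contains one index from each group.

  Let $Q$ be the law of $G$.
  Obtain $Q_R$ by reweighting $Q$ so that, independently,
  each $Y$-world survives $R$ with probability $a/\theta$ and each $Z$-world with probability $b/B$.
  The law of $G$ given the set of survivors is unchanged.
  Under $Q$ the survival probability tends to $e^{-\lambda}$.
  So the density $\Lambda_R=dQ_R/dQ$ is a product over worlds of factors in $[e^{-c},e^c]$,
  with $c$ independent of $k$.
  By \eqref{eq:exist}, $\Ex_{Q_R}\ln\Lambda_R\le\ell\ln n$ for large $N$.

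  For $S\subseteq R$, let $\Lambda_S=\Ex_Q[\Lambda_R\mid(F_i)_{i\in S}]$.
  This is again a product over worlds of factors in $[e^{-c},e^c]$,
  and it is the same for every transversal containing $S$.
  The facts of $R$ are independent under $Q$ and exchangeable under $Q_R$.
  The successive terms in the chain rule for their relative entropy are therefore nondecreasing, which gives
  \[
    \Ex_{Q_R}\ln\Lambda_S\le\frac{|S|}{\ell}\,\Ex_{Q_R}\ln\Lambda_R\le|S|\ln n.
  \]
  Let $\zeta=\eps^2/10$.
  Apply McDiarmid's inequality to the worlds, whose neighbourhoods are independent under $Q_R$,
  and take a union bound over the $2^\ell=e^{o_k(1)N}$ subsets of $R$.
  For large $k$, w.h.p.\ under $Q_R$, we get $\Lambda_S\le n^{|S|}e^{\zeta N}$ for all $S\subseteq R$.

  Let $\Lambda$ be the average of $\Lambda_{R'}$ over all transversals $R'$.
  At most a fraction $n^{-|S|}$ of them satisfy $R\cap R'=S$.
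  On the event above,
  \[
    \Ex_{Q_R}[\Lambda\mid(F_i)_{i\in R}]\le\sum_{S\subseteq R}n^{-|S|}\Lambda_S\le2^\ell e^{\zeta N}.
  \]
  By Markov's inequality, $\Lambda\le e^{2\zeta N}$ w.h.p.\ under $Q_R$.

  Let $f(G)$ be the least distance, in the maximum norm, from $(a,b)$ to the state of an observation.
  W.h.p.\ under $Q_R$, the observation $R$ itself shows that $f\le\eps/3$.
  Since $\Lambda$ is the density of the uniform mixture of the laws $Q_R$,
  we obtain $Q(f\le\eps/3)\ge\frac12e^{-2\zeta N}$.
  The neighbourhood of one world changes $f$ by at most $1/N$,
  so $Q(|f-\Ex_Qf|\ge\eps/3)\le2e^{-2\eps^2N/9}$.
  For large $N$ these two bounds force $\Ex_Qf\le2\eps/3$.
  Hence $f\le\eps$ w.h.p.
\end{proof}

\begin{lemma}\label{lem:linear}
  If $\theta\le1/4$, then $\gamma(b)\le3\theta b+10\beta$ for all $b\in[0,B]$.
\end{lemma}

\begin{proof}
  Let $s=\theta/B\le1/3$, $y=\sqrt{sb+\beta}$ and $\Xi(b)=(y+2\sqrt\beta)^2$.
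  The slope $p=\Xi'(b)=s(1+2\sqrt\beta/y)$ satisfies $p\le1$ and $\sqrt{pb}\le y+\sqrt\beta$.
  As $e^{pt}-1\le p(e^t-1)$, every $a\ge\Xi(b)$ satisfies
  \[
    J(a,b,p)\ge\max_{t\ge0}\big(a(1-e^{-t})-pb(e^t-1)\big)=\big(\sqrt a-\sqrt{pb}\big)^2\ge\beta.
  \]
  By \eqref{eq:price}, $\gamma-\Xi$ is thus nondecreasing wherever it is positive.
  It is negative at $B$, so it is nowhere positive.
  Finally, $\Xi(b)\le2y^2+8\beta\le3\theta b+10\beta$.
\end{proof}

\begin{theo}\label{theo:gap}
  For every $\eps\in(0,1/2)$ there are parameters $\theta,\beta,w,x,z$
  such that, for every sufficiently large constant $k$, the random PPI has the following properties.
  \begin{enumerate}
  \item W.h.p., some observation $R$ satisfies $\prob{E}{R}\ge1-\eps$.
  \item For every stable sender, w.h.p.\ its output $R$ satisfies $\prob{E}{R}<\eps$.
  \end{enumerate}
\end{theo}

\begin{proof}
  Take a rational $\theta\in(0,\eps/9]$, and put $w=\beta$, $x=33\beta/\eps$ and $z=1$,
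  with $\beta$ to be chosen below.
  By Lemma~\ref{lem:linear},
  \[
    \tau^\star\le\max_b\frac{3\theta b+11\beta}{x+b}\le3\theta+\frac{11\beta}{x}\le\frac{2\eps}3.
  \]
  The second claim follows from Theorem~\ref{theo:main} with $\tau=\eps$.

  For the first, let $a=2x/\eps=66\beta/\eps^2$, $b=0$ and $\lambda=\ln(1/a)$.
  Take $\beta$ small enough that $a<\theta$.
  The left side of \eqref{eq:exist} is then at most $a(\ln(1/\theta)+2)$, a fixed multiple of $\beta$.
  Since $\lambda\to\infty$ as $\beta\to0$, inequality \eqref{eq:exist} holds for small $\beta$.
  As $\post(a,0)\ge1-x/a=1-\eps/2$, Lemma~\ref{lem:exist} and the continuity of $\post$ complete the proof.
\end{proof}

\end{document}
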